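# Long Paths from Every Starting Ray for Affine Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-following algorithm of Billups and Ferris solves the generalized equation $0\in Az-a+T(z)$ when $A$ is a P-matrix and $T$ is separable, polyhedral and maximal monotone. It may be started along almost any direction. If the resolvent of $T$ has $k$ breakpoints in each of $n$ coordinates, the algorithm moves among $(k+1)^n$ cells. We construct problems with positive definite, nonsymmetric $A$ on which every starting direction requires $(k+1)^{(1-o(1))n}$ iterations as $n$ and $k$ both tend to infinity. The number of iterations is already exponential in $n$ for a fixed, sufficiently large $k$. For symmetric positive definite $A$ we obtain the lower bound $(k+1)^{(1/2-o(1))n}$. The examples have rational data of polynomial size, and the bounds extend to homotopies that change direction a bounded number of times.

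## 1 Introduction

We study the number of pivots needed to solve the affine generalized equation

$$0\in Az-a+T(z), \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $a\in\mathbb R^n$, and $T(z)=T_1(z_1)\times\cdots\times T_n(z_n)$. Each $T_j$ is a maximal monotone multifunction on $\mathbb R$ whose graph is a polygonal curve. Linear and mixed complementarity problems have this form. So do the optimality conditions for minimizing a convex quadratic plus a separable convex piecewise linear-quadratic function.

By Minty's theorem [10], the resolvent $P:=(I+T)^{-1}$ is single-valued and defined everywhere. The solutions of (1) are the points $P(x)$ for which $x$ is a zero of the *T-map*

$$G(x):=AP(x)+x-P(x)-a. \tag{2}$$

Billups and Ferris [2], building on Eaves [6] and Cao and Ferris [5], find such a zero with a method they call Algorithm AGE. It follows the curve

$$G(x)=\mu w,\qquad \mu\ge 0, \tag{3}$$

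from an unbounded cell of linearity down to $\mu=0$, using one iteration per cell. They prove that it terminates whenever $A$ is a P-matrix [2, Corollary 5.5]. A notable feature of their method is that the starting direction, which determines $w$, is almost arbitrary.

If each coordinate of $P$ has $k$ breakpoints, there are $(k+1)^n$ cells. Any two of them are joined by a sequence of at most $nk$ steps between adjacent cells. One might therefore hope that a good choice of $w$ always gives a short path. For $k=1$, which includes the linear complementarity problem, this is true. Every cell is then a translated orthant, so some starting ray lies in a cell that contains the solution.

For this reason the classical lower bounds do not settle the question. The exponential examples of Murty [12] and Fathi [7] for complementary pivoting have $k=1$ and a prescribed start. The long regularization paths of Gärtner, Jaggi and Maria [8] and of Mairal and Yu [9] also use a prescribed direction. Morris [11] and Savani and von Stengel [13] obtained long paths for each of finitely many starting labels.

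The closest results that we know concern the shadow simplex method. Black [3] constructed linear programs on which every shadow path from a given vertex is exponentially long. Black and Xue [4] obtained the same conclusion for all coherent monotone paths from the minimum to the maximum of an objective. In these results the free parameter is a linear function on a fixed polytope. When a linear program is put in the form (1), each constraint receives its own variable, and the vector $w$ in (3) can move the constraints as well as the objective. An example for Algorithm AGE must therefore withstand a simultaneous perturbation of every one of its equations.

We show that such examples exist, and that in the worst case the best start saves only a vanishing fraction of the exponent in $(k+1)^n$. For each fixed $n\ge72$, every start can be forced to take $\Omega(k^{n-8\sqrt n})$ iterations. For each fixed large $k$, the worst-case count for the best start grows exponentially in $n$, with a base between $\Omega(k/\log^2k)$ and $k+1$. To our knowledge, no superpolynomial lower bound valid for all starting directions was previously available for (1).

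The oscillations in our examples come from composing zigzag functions. This device is familiar from polyhedral approximation [1] and neural networks [14], and one block of our matrix is the skew-symmetric part of Murty's triangular matrix [12]. The new ingredient is an arrangement in which any coordinate of $w$ can set off such a composition through almost all the other coordinates, while the rest of $w$ is too weak to disturb it.

Section 2 states the main theorem and its consequences. Section 3 builds systems that compose zigzags. Section 4 shows how to drive them from every direction and completes the proof. Section 5 treats symmetric matrices, that is, convex optimization problems.

We close this section with our conventions. The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm. A matrix $A$ is *positive definite* if $\langle z,Az\rangle>0$ for all $z\ne0$; symmetry is not implied. Such a matrix is a P-matrix. Index sets used as subscripts select subvectors and submatrices, and $e_i$ is the $i$th unit vector.

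## 2 Paths of the T-map

We begin by making precise what is being counted.

**Definition 2.1 (cell)** *Let $P_j:=(I+T_j)^{-1}$. The* breakpoints *of $P_j$ are the points at which its slope changes. They divide $\mathbb R$ into closed intervals called* pieces. *A* cell *is a product of pieces, one for each coordinate. We say that $T$* has at most $k$ breakpoints *if each $P_j$ does. Two points are* separated *if, for some $j$, a breakpoint of $P_j$ lies strictly between their $j$th coordinates.*

Two points are separated exactly when no cell contains both.

We call a continuous piecewise affine function on $\mathbb R$ a *staircase resolvent* if it vanishes at $0$ and all its slopes are $0$ or $1$. Such a function is the resolvent of a maximal monotone multifunction whose graph consists of horizontal and vertical segments. That multifunction is the subdifferential of a convex piecewise linear function, possibly extended-valued.

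Let $A$ be positive definite. Then $A+T$ is maximal monotone and strongly monotone, so its inverse is single-valued and Lipschitz continuous on $\mathbb R^n$. Hence $G$ is a homeomorphism, with

$$G^{-1}(w)=z+w+a-Az,\qquad z=(A+T)^{-1}(w+a).$$

**Definition 2.2 (cost)** *The* cost *of a set $\Pi\subset\mathbb R^n$ is the least number of cells needed to cover $G^{-1}(\Pi)$. A $b$-*path *is a polygonal curve with at most $b$ segments that starts at $0$ and ends at a point of norm at least $1$.*

The starting ray of Algorithm AGE lies in its first cell, and each iteration stays within one cell. The number of iterations is therefore at least the cost of the ray $\mathbb R_+w$ in (3), however ties are broken. Every such ray contains a 1-path.

Define

$$\Phi(n,k):=\max_{A,a,T}\ \min_{w\ne0}\ \operatorname{cost}(\mathbb R_+w),$$

where $A$ is positive definite and $T$ has at most $k$ breakpoints. Clearly $\Phi(n,k)\le(k+1)^n$. A suitable ray saves one unit in the exponent.

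**Lemma 2.3** *For $n\ge2$, $\Phi(n,k)\le(k+1)^{n-1}+k$.*

**Proof** Take $w=e_1$, and write $z=P(x)$ and $y=x-z$. Differences between two points of (3) with $\Delta\mu>0$ satisfy

$$\langle\Delta z,A\Delta z\rangle+\langle\Delta z,\Delta y\rangle=\Delta\mu\,\Delta z_1 .$$

Thus either $\Delta z_1>0$, or $\Delta z=0$ and $\Delta y_1=\Delta\mu$. So $z_1$ and $x_1$ are nondecreasing in $\mu$.

Put $J=\{2,\dots,n\}$. The T-map of the principal subproblem on $J$ sends $x_J$ to $-A_{J1}z_1$. It is a homeomorphism that maps cells to convex sets. Hence $x_J$ lies in any given cell for an interval of values of $\mu$. It therefore suffices to cut $[0,\infty)$ at $(k+1)^{n-1}-1$ points for $x_J$ and at $k$ points for $x_1$. $\square$

Our main result limits how much more can be saved.

**Theorem 2.4** *Let $b\ge1$, $m\ge4$, $n\ge2m^2$ and $k\ge32bm^2$ be integers. There exist a positive definite $A\in\mathbb R^{n\times n}$ and a separable polyhedral maximal monotone $T$ with at most $k$ breakpoints such that, with $a=0$, every $b$-path has cost at least*

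$$\frac12\left(\frac{k}{10bm^2}\right)^{n-3n/m-4m}.$$

*The data are rational, with encoding length polynomial in $n$ and $k$.*

**Proof (Outline)** Lemma 3.4 provides a skew-symmetric matrix whose indices are arranged in a ring. Any stretch of the ring composes zigzag functions, even if its equations hold only approximately. Lemma 4.1 divides the indices into a few sets and couples each set weakly to a long stretch of the ring. Each set is given its own scale, and Lemma 4.2 shows that if a coordinate of that set dominates $G(x)$ at that scale, the stretch performs its oscillations. Lemma 4.3 shows that every $b$-path meets this condition at some scale. The count is completed at the end of Section 4. $\square$

**Corollary 2.5** *The function $\Phi$ has the following properties.*

1. *$\Phi(n,k)=(k+1)^{(1-o(1))n}$ as $\min\{n,k\}\to\infty$.*
2. *If $n\ge72$ and $k\ge16n$, then $\Phi(n,k)\ge\frac12\big(k/(5n)\big)^{n-8\sqrt n}$.*
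3. *If $k\ge2^{13}$, then $\liminf_{n\to\infty}\Phi(n,k)^{1/n}\ge k/(80\lceil\log_2k\rceil^2)$.*
4. *If $n\ge32$, then $\Phi(n,512)\ge\frac12\,3^{n/4-16}$.*

**Proof** Take $b=1$ throughout. For fixed $m$, the lower limit of $\log\Phi(n,k)/(n\log(k+1))$ is at least $1-3/m$. Letting $m$ grow proves item 1.

For item 2, take $m=\lfloor\sqrt{n/2}\rfloor\ge6$. Then $\frac67\sqrt{n/2}\le m\le\sqrt{n/2}$, so $3n/m+4m\le8\sqrt n$ and $10m^2\le5n$.

For item 3, take $m=\lceil\log_2k\rceil$, for which $32m^2\le k$ and $k^{3/m}\le8$. For item 4, take $m=4$. $\square$

We add four remarks on the scope of the theorem.

1. The case $b=1$ also covers the homotopy $G(x)=\mu G(x^0)$, $0\le\mu\le1$, from any point $x^0$ with $\|G(x^0)\|\ge1$. Larger $b$ allows changes of direction, even if they are chosen with knowledge of the solution. Some restriction on $b$ is necessary, since $G$ maps a ray issuing from the solution to a polygonal curve with at most $nk+1$ segments and cost at most $nk+1$.

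2. Algorithm AGE accepts any collection of full-dimensional convex cells on which $G$ is affine. This freedom does not help. In our examples $A_{jj}\ne1$, so the Jacobian of $G$ jumps across every breakpoint hyperplane. Any admissible cell is therefore contained in one of ours.

3. The solution is placed at the origin only for convenience. It can be moved anywhere by translating the graph of $T$ and changing $a$.

4. The matrices are very badly conditioned and depend on $k$. The theorem says nothing about box constraints, for which $k=2$, or about methods that do not follow such homotopy paths.

## 3 Cascades

In this section we construct subsystems that pass through many cells and tolerate errors in their equations. Fix $n$ and an integer $q=4r+1$ with $r\ge1$, and put

$$D:=3n,\qquad H:=4nD(2q)^n .$$

For $\gamma>0$, define the zigzag $R_\gamma:\mathbb R\to\mathbb R$ by

$$R_\gamma(\xi):=(-1)^c(\xi-2c\gamma)\quad\text{on }[(2c-1)\gamma,(2c+1)\gamma],\qquad c=-2r,\dots,2r, \tag{4}$$

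where the first and last intervals are extended to infinity. We refer to the interval indexed by $c$ as piece $c$. The function $R_\gamma$ is nonexpansive, has $q-1$ breakpoints, and maps $[-q\gamma,q\gamma]$ onto $[-\gamma,\gamma]$.

Given $1\le p\le n$, put $\gamma_j:=Dq^{p-j}$ for $0\le j\le p$, and write $R_j$ for $R_{\gamma_j}$.

**Lemma 3.1** *Let $u_1,\dots,u_p$ be continuous functions on $[0,1]$ with $u_1(0)=0$ and*

$$|u_{j+1}-R_j(u_j)|\le3,\qquad 1\le j<p. \tag{5}$$

1. *Wherever $|u_1|\le\gamma_0$, we have $|u_j|\le2\gamma_0$ for all $j$.*
2. *If $|u_1(1)|\ge\gamma_0$, there are $(q^p+1)/2$ parameter values with the following property: for any two of them, some breakpoint of some $R_j$ lies strictly between the two values of $u_j$.*

**Proof** Put $\hat u_1:=u_1$ and $\hat u_{j+1}:=R_j(\hat u_j)$ for $1\le j\le p$. Since each $R_j$ is nonexpansive,

$$|u_j-\hat u_j|\le3(j-1)<D,\qquad 1\le j\le p.$$

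If $|u_1|\le\gamma_0$, then $|\hat u_j|\le\gamma_{j-1}$ for $1\le j\le p+1$. This proves item 1.

For item 2, use continuity to choose parameters at which $|u_1|=2iD$, for $i=0,\dots,(q^p-1)/2$. At these parameters, (4) shows that each $\hat u_j$ is an even multiple of $D$. The breakpoints of $R_j$ are odd multiples of $D$. Hence $u_j$ and $\hat u_j$ lie in the interior of the same piece.

Moreover, $\hat u_{p+1}$ is an even multiple of $D$ in $[-D,D]$, so it is zero. Since $R_j$ is injective on each piece, the list of pieces determines $\hat u_p,\dots,\hat u_1$ in turn. Different chosen parameters therefore have different lists. $\square$

**Definition 3.2 (cascade)** *Let $S\in\mathbb R^{n\times n}$ be skew-symmetric. A* cascade of order $N$ *consists of an index set $\Gamma$, a* head *$h\in\Gamma$, and staircase resolvents $Q=(Q_j)_{j\in\Gamma}$ with the following two properties.*

1. *Each $Q_j$ has at most $q+1$ breakpoints, and they are nonzero integers.*
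2. *Let $x:[0,1]\to\mathbb R^\Gamma$ be continuous, with $x(0)=0$ and $\|x(1)\|=H$. Put $z=Q(x)$ and $y=x-z$. If*

$$|y_j+S_{j\Gamma}z|\le1\quad\text{for all } j\in\Gamma\setminus\{h\} \tag{6}$$

*along the whole curve, then the curve contains at least $N$ points that are pairwise separated with respect to $Q$.*

No condition is imposed on row $h$. It is through this row that the cascade will be driven.

We need many cascades within one matrix.

**Definition 3.3 (ring)** *Let $n\ge2m^2$ and $g:=\lfloor n/m\rfloor$. Divide the first $gm$ indices into $g$ cyclically ordered* modules, *each with $m$ numbered positions. A* ring *is a skew-symmetric integer matrix with entries of absolute value at most $2$, whose nonzero entries join only indices in the same or adjacent modules. A* chain *is a nonempty run of consecutive modules that omits at least two modules. A chain* carries *a cascade if it contains $\Gamma$ and its first module contains $h$.*

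The last $n-gm$ rows of a ring are zero.

**Lemma 3.4** *For $m\ge4$ and $n\ge2m^2$ there is a ring in which every chain of $g'$ modules carries a cascade of order $q^p/2$, where $p=(m-1)g'$.*

**Proof** Label the indices of module $t$ by $(t,0),\dots,(t,m-1)$. Write $s_t:=z_{t,0}$ and $Z_t:=\sum_{i=1}^{m-1}z_{t,i}$. Define $S$ by

$$
\begin{aligned}
(Sz)_{t,0}&=Z_{t-1}+Z_t-s_{t-1}+s_{t+1},\\
(Sz)_{t,i}&=\sum_{1\le j<i}z_{t,j}-\sum_{j>i}z_{t,j}-s_t-s_{t+1},\qquad 1\le i\le m-1 .
\end{aligned}
$$

Comparing coefficients shows that $S$ is skew-symmetric, so it is a ring.

Number the modules of the given chain $1,\dots,g'$. Let $\Gamma$ consist of all their indices, and let $h=(1,0)$. The submatrix $S_{\Gamma\Gamma}$ is given by the same formulas, with variables outside the chain set to zero.

Let $Q_{t,0}$ be the identity, so that $x_{t,0}=s_t$ and $y_{t,0}=0$. List the other $p$ indices lexicographically, and let $u_j$ be the $x$-coordinate of the $j$th one. Give it the resolvent $\xi\mapsto(\xi-R_j(\xi))/2$. For this index $y+z=u_j$ and $y-z=R_j(u_j)$. Property 1 of Definition 3.2 is clear.

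Now consider a curve as in property 2, and put $\eta:=y+S_{\Gamma\Gamma}z$. Then

$$
\begin{aligned}
\eta_{t,1}&=x_{t,1}-Z_t-s_t-s_{t+1},\\
\eta_{t,m-1}&=(y-z)_{t,m-1}+Z_t-s_t-s_{t+1}.
\end{aligned}\tag{7}
$$

Direct subtraction gives

$$
\begin{aligned}
x_{t,i+1}-(y-z)_{t,i}&=\eta_{t,i+1}-\eta_{t,i}, && 1\le i<m-1,\\
x_{t+1,1}-(y-z)_{t,m-1}&=\eta_{t+1,1}+\eta_{t+1,0}-\eta_{t,m-1}, && 1\le t<g'.
\end{aligned}
$$

The head row does not occur in these identities. Thus (6) implies (5).

Suppose that $|u_1|\le\gamma_0$ at some point of the curve. By Lemma 3.1, $|z_{t,i}|\le|x_{t,i}|\le2\gamma_0$ for $i\ge1$. The first line of (7) then gives $|s_t|\le|s_{t+1}|+3m\gamma_0$. Since $s_{g'+1}=0$, we obtain $\|x\|\le3n\gamma_0<H$.

As $\|x(1)\|=H$, it follows that $|u_1(1)|>\gamma_0$. Item 2 of Lemma 3.1 now supplies the separated points. $\square$

## 4 Driving the Cascades

We next attach every index to a chain with which it does not otherwise interact. In what follows a chain is identified with its set of indices.

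**Lemma 4.1** *Let $m\ge4$, $n\ge2m^2$, and let $S$ be a ring. The indices can be partitioned into $2m^2$ sets $J$, each with an associated chain $C_J$, so that the following hold.*

1. *Each $C_J$ is disjoint from $J$ and has at least $\frac nm(1-\frac2m)-4$ modules.*
2. *The members of $J$ that belong to modules all occupy the same position.*
3. *For any choice of indices $h_J$ in the first modules of the chains $C_J$, the matrix*

$$E:=\sum_J\sum_{i\in J}\big(e_ie_{h_J}^\top-e_{h_J}e_i^\top\big)$$

*has entries in $\{0,\pm1\}$. Furthermore, for $i\in J$ and $j\in J\cup C_J$,*

$$S_{ij}=0,\qquad E_{ij}=\begin{cases}1&j=h_J\\0&j\ne h_J.\end{cases} \tag{8}$$

**Proof** Cut the cycle of $g\ge2m$ modules into $m$ arcs, each with $\lfloor g/m\rfloor$ or $\lceil g/m\rceil$ modules. Every arc has at least two modules. Classify each index by its arc, by the parity of the place of its module within that arc, and by its position within the module. This gives $2m^2$ sets. Add the $n-gm$ remaining indices to one of these sets, and regard them as belonging to its arc.

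If $J$ lies in arc $c$, let $C_J$ run from the second module of arc $c+1$ to the last module of arc $c-2$, with arcs numbered cyclically. The number of its modules is at least

$$g-2\lceil g/m\rceil-1\ \ge\ g\left(1-\frac2m\right)-3\ \ge\ \frac nm\left(1-\frac2m\right)-4 .$$

Let $i\in J$. If $i$ belongs to a module, that module is neither equal nor adjacent to a module of $C_J$ or to the module of another member of $J$. Otherwise row $i$ of $S$ is zero. In both cases the first part of (8) holds.

Each term of $E$ joins an index in one arc to an index in the next. Since $m\ge4$, no pair occurs twice. Row $i$ of $E$ has the entry $1$ in column $h_J$, and its other nonzero entries lie in columns of arc $c-1$. That arc does not meet $J\cup C_J$, which proves the second part of (8). $\square$

For the rest of this section, suppose that each $C_J$ carries a cascade of order $N$, and let $h_J$ be its head. Put

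$$\delta:=\frac1{100nH},\qquad\varepsilon:=\delta^2,\qquad K:=\delta^{-3},\qquad A:=\varepsilon I+S+\delta E. \tag{9}$$

Then $\langle z,Az\rangle=\varepsilon\|z\|_2^2$, and both $\|A\|$ and $\|A-I\|$ are at most $3n$.

To define $T$, list the $L_0:=4m^2$ pairs $(J,\omega)$ with $\omega\in\{1,-1\}$, and repeat the list $b$ times. The resulting $L:=bL_0$ entries are called *stages*. Let stage $l$ have the pair $(J,\omega)$, and let $(\Gamma,h,Q)$ be the cascade on $C_J$. Its *model resolvents* are

$$Q^l_j(\xi):=\begin{cases}Q_j(\xi)&j\in\Gamma\\ \omega\max\{\omega\xi,0\}&j\in J\\ 0&\text{otherwise.}\end{cases}$$

Stage $l$ is placed at scale $\rho_l:=K^{2l}$. Define the staircase resolvent $P_j$ by $P_j(0)=0$ and, almost everywhere,

$$P_j'(\xi):=(Q_j^l)'(\xi/\rho_l)\qquad\text{for }\ \rho_l/K<|\xi|<K\rho_l . \tag{10}$$

Here the lower limit is omitted for $l=1$ and the upper limit is omitted for $l=L$. These ranges cover the line apart from their endpoints.

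Let $T_j:=P_j^{-1}-I$ and $a:=0$. Each stage contributes at most $q+1$ breakpoints within its range and two at its outer boundary. Hence $T$ has at most $L(q+3)$ breakpoints. Integrating (10) gives

$$|P_j(\xi)/\rho_l-Q^l_j(\xi/\rho_l)|\le1/K\qquad\text{for }|\xi|\le K\rho_l. \tag{11}$$

The next lemma contains the central idea. The equation of an index in $J$ involves the cascade only through the small coefficient $\delta$. A right-hand side that is within the cascade's error tolerance can therefore force the cascade to move a long way.

**Lemma 4.2** *Let stage $l$ have the pair $(J,\omega)$. Let $\Pi$ be a continuous curve that starts at $0$, stays in $\{w\mid\|w\|\le\rho_l/4\}$, and ends at a point $w$ with $\omega w_i\ge\rho_l/8$ for some $i\in J$. Then $\Pi$ has cost at least $N$.*

**Proof** We first show that the preimage of $\Pi$ stays within the range of (11). For any $x$ we have $\langle P(x),x-P(x)\rangle\ge0$, so

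$$\varepsilon\|P(x)\|_2^2\le\langle P(x),G(x)\rangle .$$

Thus $\|P(x)\|\le\sqrt n\,\|G(x)\|/\varepsilon$. Since $x=G(x)-(A-I)P(x)$,

$$\|x\|\le4n^2\|G(x)\|/\varepsilon\le K\|G(x)\| .$$

The preimage of $\Pi$ is therefore a continuous curve that starts at $0$ and satisfies $\|x\|\le K\rho_l$.

Along this curve put $\bar x:=x/\rho_l$, $z:=Q^l(\bar x)$ and $y:=\bar x-z$. By (11),

$$\|Az+y-G(x)/\rho_l\|\le3n/K\le1/100. \tag{12}$$

Let $(\Gamma,h,Q)$ be the cascade of the stage. The vector $z$ vanishes outside $J\cup\Gamma$. By (8) and skew-symmetry,

$$(Az+y)_j=\begin{cases}
y_j+\varepsilon z_j+\delta z_h& j\in J\\[2pt]
y_h+A_{h\Gamma}z_\Gamma-\delta\sum_{j'\in J}z_{j'}& j=h\\[2pt]
y_j+S_{j\Gamma}z_\Gamma+\varepsilon z_j+\delta E_{j\Gamma}z_\Gamma& j\in\Gamma\setminus\{h\}.
\end{cases}\tag{13}$$

Note also that $|z_j|,|y_j|\le|\bar x_j|$ for every $j$, and that $\omega z_j\ge0\ge\omega y_j$ for $j\in J$.

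We claim that $\|\bar x_\Gamma\|>H$ at the end of the curve. Suppose not. At the end point, (12) and the first line of (13) give

$$\varepsilon\,\omega z_i\ \ge\ \omega(y_i+\varepsilon z_i)\ \ge\ \frac18-\frac1{100}-\delta H\ \ge\ \frac1{10}.$$

Since $\omega z_j\ge0$ for all $j\in J$, it follows that

$$\delta\Big|\sum_{j\in J}z_j\Big|\ \ge\ \frac{\delta}{10\varepsilon}=10nH.$$

However, (12) and the second line of (13) bound the same quantity by $H+3nH+1\le5nH$. This contradiction proves the claim.

Stop the curve when $\|\bar x_\Gamma\|$ first equals $H$. Up to that time, (12) and the third line of (13) give

$$|y_j+S_{j\Gamma}z_\Gamma|\le\frac14+\frac1{100}+(\varepsilon+n\delta)H\le1,\qquad j\in\Gamma\setminus\{h\}.$$

This is condition (6). So the stopped curve $\bar x_\Gamma$ contains at least $N$ points that are pairwise separated with respect to $Q$.

A breakpoint $\xi$ of $Q_j$ that separates two of these points satisfies $1\le|\xi|<H<K$. By (10), $\rho_l\xi$ is a breakpoint of $P_j$. The corresponding points of $G^{-1}(\Pi)$ are therefore separated with respect to $P$, and no cell contains two of them. $\square$

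**Lemma 4.3** *Every polygonal curve with at most $b$ segments that starts at $0$ and ends at a point of norm at least $\rho_L$ has cost at least $N$.*

**Proof** Put $w^0:=0$. For $1\le l\le L$, let $w^l$ be the first point of the curve with norm $\rho_l/4$. These $bL_0+1$ points occur in order along the curve. Hence some segment contains $L_0+1$ consecutive points $w^s,\dots,w^{s+L_0}$.

Let $d$ be the direction in which that segment is traversed, with $\|d\|=1$. Choose $i$ and $\omega$ with $\omega d_i=1$, and let $J$ be the set containing $i$. One of the stages $l=s+1,\dots,s+L_0$ has the pair $(J,\omega)$.

For this $l$ we have $w^l=w^s+\theta d$ with $\theta\ge\|w^l\|-\|w^s\|$. Since $\|w^s\|\le K^{-2}\|w^l\|$,

$$\omega w^l_i\ \ge\ \|w^l\|-2\|w^s\|\ \ge\ \rho_l/8 .$$

Lemma 4.2 applies to the part of the curve from $0$ to $w^l$. $\square$

For $\rho>0$, replacing each $P_j(\xi)$ by $P_j(\rho\xi)/\rho$ replaces $G(x)$ by $G(\rho x)/\rho$. After this rescaling with $\rho=\rho_L$, Lemma 4.3 says that every $b$-path has cost at least $N$.

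**Proof of Theorem 2.4** Let $q$ be the largest integer with $q\equiv1\pmod4$ and $4bm^2(q+3)\le k$. Since $k\ge32bm^2$, we have $q\ge5$. By maximality,

$$k<4bm^2(q+7)<10bm^2q. \tag{14}$$

Apply the construction of this section to the ring of Lemma 3.4. The resulting $T$ has at most $L(q+3)\le k$ breakpoints. By Lemma 4.1, each cascade has order $q^p/2$ with

$$p\ \ge\ (m-1)\left(\frac nm\Big(1-\frac2m\Big)-4\right)\ \ge\ n-\frac{3n}m-4m .$$

Together with (14) and Lemma 4.3, this gives the stated bound.

Finally, $1/\delta$ is an integer with $O(n\log k)$ bits, and $L\le k$. So each entry of $A$ and each breakpoint is a rational number with $O(kn\log k)$ bits. $\square$

## 5 Piecewise Linear-Quadratic Programming

The matrix (9) is not symmetric. We finish by showing that long paths from every direction also occur for the strongly convex program

$$\min_z\ \tfrac12\langle z,Az\rangle-\langle a,z\rangle+\sum_{j=1}^nf_j(z_j), \tag{15}$$

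where $A$ is symmetric positive definite and each $f_j:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and piecewise linear. Its optimality condition is (1) with $T_j=\partial f_j$. The curve (3) describes its solutions as the linear term is changed by $\mu w$.

**Theorem 5.1** *Let $b,m,n,k$ be as in Theorem 2.4, with $m$ even. There is a program (15), with $a=0$ and with $T$ having at most $k$ breakpoints, for which every $b$-path has cost at least*

$$\frac12\left(\frac{k}{10bm^2}\right)^{(n-4n/m-4m)/2}.$$

*The data are rational, with encoding length polynomial in $n$ and $k$.*

Taking $b=1$ and letting $m$ grow slowly gives the lower bound $(k+1)^{(1/2-o(1))n}$ for every starting direction, as $\min\{n,k\}\to\infty$. Taking $m=6$ gives a bound exponential in $n$ for $k=1152$.

Call a skew-symmetric matrix *bipartite* if its indices can be split into sets $U$ and $V$ on which both diagonal blocks vanish. We need a bipartite replacement for Lemma 3.4. It will use two indices for each zigzag.

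For $\gamma,F>0$, define

$$\phi(\alpha):=F\sum_{\substack{|c|\le2r\\ c\text{ even}}}|\alpha-c\gamma|,\qquad
\psi(\beta):=F\sum_{\substack{|c|\le2r\\ c\text{ odd}}}|\beta-c\gamma| .$$

If $\lambda\in\partial\phi(\alpha)$ and $\kappa\in\partial\psi(\beta)$, then $|\lambda|+|\kappa|\le qF$.

**Lemma 5.2** *Let $\lambda\in\partial\phi(\alpha)$, $\kappa\in\partial\psi(\beta)$ and $|\lambda-\kappa|<F$. Then $\beta-\alpha=R_\gamma(\alpha+\beta)$. If two such quadruples have their points $(\alpha,\lambda)$ on a common segment of the graph of $\partial\phi$, then their values of $\alpha+\beta$ lie in a common piece of $R_\gamma$.*

**Proof** The slopes of $\phi/F$ are the odd integers from $-2r-1$ to $2r+1$. Those of $\psi/F$ are the even integers from $-2r$ to $2r$. At a kink $c\gamma$ of either function, the subdifferential divided by $F$ is $[c-1,c+1]$.

On a horizontal segment of the graph of $\partial\phi$ we have $\lambda=cF$ with $c$ odd. Then $\kappa/F\in(c-1,c+1)$. This forces $|c|<2r$ and $\beta=c\gamma$. Also $|\alpha-c\gamma|\le\gamma$.

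On a vertical segment we have $\alpha=c\gamma$ with $c$ even. Then $\kappa/F\in(c-2,c+2)$. Hence $\beta\le(c+1)\gamma$ unless $c=2r$, and $\beta\ge(c-1)\gamma$ unless $c=-2r$.

In both cases $\alpha+\beta$ lies in piece $c$ of $R_\gamma$, and (4) gives $R_\gamma(\alpha+\beta)=\beta-\alpha$. The number $c$ depends only on the segment. $\square$

**Lemma 5.3** *For even $m\ge4$ and $n\ge2m^2$ there is a bipartite ring in which every chain of $g'$ modules carries two cascades of order $q^p/2$, where $p=(m/2-1)g'$. One has its head in $U$ and the other has its head in $V$.*

**Proof** Put $m':=m/2-1$. Module $t$ has two link indices, whose $z$-variables are denoted $s_t$ and $v_t$. For $1\le i\le m'$ it also has an index with $(z,y)=(\alpha_{t,i},\lambda_{t,i})$ and an index with $(z,y)=(\kappa_{t,i},\beta_{t,i})$. We name each index by its $z$-variable. The indices $s_t,\alpha_{t,i}$ belong to $U$, and the indices $v_t,\kappa_{t,i}$ belong to $V$.

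Define $S$ by

$$
\begin{aligned}
(Sz)[\kappa_{t,i}]&=\alpha_{t,i}+2\sum_{j<i}\alpha_{t,j}-s_t, &
(Sz)[v_t]&=s_t-s_{t-1}+2\sum_j\alpha_{t-1,j},\\
(Sz)[\alpha_{t,i}]&=-\kappa_{t,i}-2\sum_{j>i}\kappa_{t,j}-2v_{t+1}, &
(Sz)[s_t]&=\sum_j\kappa_{t,j}-v_t+v_{t+1},
\end{aligned}
$$

where brackets select a row. The second line is the negative transpose of the first, so $S$ is a bipartite ring.

Number the modules of the chain $1,\dots,g'$. For the first cascade, let $\Gamma$ be the chain without $v_1$, and take $h=s_1$. For the second, let $\Gamma$ be the whole chain, and take $h=v_1$. Variables outside $\Gamma$ are set to zero.

Give the link indices the identity resolvent. Number the pairs $(t,i)$ lexicographically by $j=1,\dots,p$. Let $\phi_j,\psi_j$ be the functions above with $\gamma=\gamma_j$ and $F=F_j:=D(2q)^{p-j}$. Give $\alpha_j$ the resolvent of $\partial\phi_j$, and give $\kappa_j$ the resolvent of $(\partial\psi_j)^{-1}$. Thus

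$$\lambda_j\in\partial\phi_j(\alpha_j),\qquad\kappa_j\in\partial\psi_j(\beta_j).$$

These are staircase resolvents. Their breakpoints are the nonzero integers $c\gamma_j+(c\pm1)F_j$, where $c\gamma_j$ is a kink, and each has at most $q+1$ of them.

Consider a curve as in Definition 3.2, and put $\eta:=y+S_{\Gamma\Gamma}z$. For $i<m'$ and $t<g'$, respectively, the rows in $U$ give

$$
\begin{aligned}
(\lambda-\kappa)_{t,i}-(\lambda+\kappa)_{t,i+1}&=\eta[\alpha_{t,i}]-\eta[\alpha_{t,i+1}],\\
(\lambda-\kappa)_{t,m'}-(\lambda+\kappa)_{t+1,1}&=\eta[\alpha_{t,m'}]-\eta[\alpha_{t+1,1}]-2\eta[s_{t+1}].
\end{aligned}
$$

Also $\lambda_p-\kappa_p=\eta[\alpha_p]$. No head row occurs in these identities. Hence $|\lambda_p-\kappa_p|\le1<F_p$, and

$$|\lambda_j-\kappa_j|\le qF_{j+1}+4=F_j/2+4<F_j\qquad\text{for } j<p.$$

Put $u_j:=\alpha_j+\beta_j$. By Lemma 5.2, $\beta_j-\alpha_j=R_j(u_j)$ for every $j$.

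The rows in $V$ give

$$
\begin{aligned}
u_{t,i+1}-(\beta-\alpha)_{t,i}&=\eta[\kappa_{t,i+1}]-\eta[\kappa_{t,i}],\\
u_{t+1,1}-(\beta-\alpha)_{t,m'}&=\eta[\kappa_{t+1,1}]+\eta[v_{t+1}]-\eta[\kappa_{t,m'}].
\end{aligned}
$$

Again no head row occurs, so (5) holds. Also $u_1(0)=0$.

Suppose that $|u_1|\le\gamma_0$ at some point, and put $\Theta:=D(2q)^p$. By Lemma 3.1, $|\alpha_j|,|\beta_j|\le|u_j|\le2\Theta$. Moreover $|\lambda_j|+|\kappa_j|\le\Theta$. Row $\kappa_{t,1}$ gives $|s_t|\le3\Theta$, and row $\alpha_{t,m'}$ gives $|v_{t+1}|\le\Theta$. If $v_1\in\Gamma$, then $s_1$ is not the head, and row $s_1$ gives $|v_1|\le n\Theta$. Altogether $\|x\|<4n\Theta\le H$.

Consequently $|u_1(1)|>\gamma_0$, and Lemma 3.1 supplies $(q^p+1)/2$ parameter values. For any two of them there is a $j$ for which the values of $u_j$ lie in no common piece of $R_j$. By Lemma 5.2, the points $(\alpha_j,\lambda_j)$ then lie on no common segment of the graph of $\partial\phi_j$. The two points of the curve are therefore separated. $\square$

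**Proof of Theorem 5.1** Choose $q$ as in the proof of Theorem 2.4, and apply Section 4 to the ring of Lemma 5.3. By item 2 of Lemma 4.1, each set $J$ lies on one side of the bipartition, provided the $n-gm$ extra indices are assigned to the side of their set. For each $J$, choose the cascade whose head is on the opposite side. Then $S+\delta E$ is bipartite, and

$$A=\begin{bmatrix}\varepsilon I&-M^\top\\ M&\varepsilon I\end{bmatrix}$$

for some matrix $M$. Each cascade has order $q^p/2$ with

$$p\ \ge\ \frac{m-2}2\left(\frac nm\Big(1-\frac2m\Big)-4\right)\ \ge\ \frac12\Big(n-\frac{4n}m-4m\Big).$$

By (14) and Lemma 4.3, the rescaled T-map $G$ satisfies the required bound.

To obtain a symmetric matrix, perform a principal pivot on $V$. Put $\tilde P_j:=P_j$ for $j\in U$ and $\tilde P_j:=I-P_j$ for $j\in V$. These are staircase resolvents with the same breakpoints as before. Define

$$\tilde A:=\begin{bmatrix}\varepsilon I+M^\top M/\varepsilon&M^\top/\varepsilon\\ M/\varepsilon&I/\varepsilon\end{bmatrix},\qquad
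W:=\begin{bmatrix}I&M^\top/\varepsilon\\0&I/\varepsilon\end{bmatrix}.$$

The matrix $\tilde A$ is symmetric. It is positive definite because

$$\langle z,\tilde Az\rangle=\varepsilon\|z_U\|_2^2+\|Mz_U+z_V\|_2^2/\varepsilon .$$

If $z=P(x)$ and $y=x-z$, then $\tilde P(x)=(z_U;y_V)$ and $x-\tilde P(x)=(y_U;z_V)$. Substitution gives

$$\tilde A\tilde P(x)+x-\tilde P(x)=WG(x).$$

The invertible map $W^{-1}$ sends a $b$-path to a polygonal curve with at most $b$ segments that ends at a point of norm at least $1/\|W\|$. One further rescaling, with $\rho=\|W\|$, therefore gives the bound for the symmetric problem. The encoding length remains polynomial. $\square$

We do not know whether the factor $1/2$ in the exponent of Theorem 5.1 is necessary. For general positive definite matrices and fixed $n\ge72$, the exponent of $k$ in $\Phi(n,k)$ lies between $n-8\sqrt n$ and $n-1$, and its exact value remains open.
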